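# A Robust Characterization of Ranking by In-Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Borodin, Roberts, Rosenthal and Tsaparas proved that a link analysis algorithm which is strictly rank local, monotone and label-independent is rank matching with pSALSA, the in-degree algorithm. We extend their theorem to algorithms that violate all three conditions. For each condition we measure the violation by a worst-case number of pairs of nodes, counting the creation or breaking of a tie as a disagreement. For an algorithm defined on all directed graphs with $N\ge3$ nodes, the sum of these three defects equals, up to absolute constant factors, its worst-case distance from the nearest nondecreasing function of the in-degree. If the defects are $o(N^2)$, this distance is at most $4+o(1)$ times the sum of the locality and label defects, and the algorithm is rank similar with pSALSA. The linear dependence is best possible.

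**Keywords:** link analysis, pSALSA, in-degree, locality, rank similarity, axiomatic characterization.

## 1 Introduction

The theoretical study of link analysis by Borodin, Roberts, Rosenthal and Tsaparas [2] leads to a characterization of the pSALSA algorithm, which ranks pages by in-degree. The central condition is strict rank locality: no change to the links into other pages may alter the comparison between two given pages. One altered comparison, on one graph, puts an algorithm outside the scope of the theorem. It is therefore natural to ask whether an algorithm can depart substantially from in-degree while giving up only a little locality.

We show that, under the other two conditions of the theorem, it cannot. Those conditions may be relaxed as well. We assign to every algorithm $A$ three *defects* $\lambda,\sigma,\mu$, which count the pairs of nodes by which it fails to be strictly rank local, label-independent and monotone. Changes in ties are counted. Our main result, Theorem 2, gives a single nondecreasing function of the in-degree that disagrees with $A$, on every graph, on at most

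$$C(\lambda+\sigma+\mu)$$

pairs. Here $C$ is an absolute, though very large, constant. When the defects are $o(N^2)$, where $N$ is the number of nodes, the bound improves to

$$(4+o(1))(\lambda+\sigma).$$

The theorem of [2] is the case $\lambda=\sigma=\mu=0$. Our bounds hold on the class of all directed graphs with $N\ge 3$ nodes, and on any subclass defined by an upper bound on the in-degree.

One consequence concerns changes to a single page. Suppose that an algorithm is monotone and label-independent, and that changing the in-links of one page alters only $o(N)$ comparisons among the other pages. Then the algorithm is rank similar with pSALSA. We give examples showing that $o(N)$ cannot be replaced by $O(N)$, that the factor $4$ cannot be replaced by a factor below $1$, and that the corresponding statement for numerical weights is false.

## 2 Previous Results

### 2.1 The Characterization of pSALSA

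Let $B(i)$ be the set of nodes that link to $i$. An algorithm $A$ maps each graph $G$ to a real weight vector $A(G)$. Normalization does not affect rankings, so we take the pSALSA weight of $i$ to be $|B(i)|$. The following notions come from [2].

A vector $w$ is *monotone* on $G$ if $B(j)\subseteq B(k)$ implies $w(j)\le w(k)$, and $A$ is monotone if all its outputs are. It is *label-independent* if $A(\pi G)=\pi A(G)$ for every permutation $\pi$, where $(\pi w)(\pi i)=w(i)$. A node is *unaffected* by a change from $G$ to $G'$ if it has the same in-links in both graphs. The algorithm is *strictly rank local* if every change preserves the comparison ($<$, $=$ or $>$) between any two unaffected nodes. It is *rank local* if no change reverses a strict comparison between them.

The ranking distance $d_r(w,w')$ is $1/N$ times the number of pairs that $w$ and $w'$ order in strictly opposite ways. Two algorithms are *rank matching* if this distance is always $0$, and *rank similar* if its maximum over all graphs is $o(N)$.

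Theorem 9 of [2] states that, for $N\ge3$, a strictly rank local, monotone and label-independent algorithm is rank matching with pSALSA; see also the journal version [3]. Related characterizations were obtained by Rubinstein [17] for tournaments, and by van den Brink and Gilles [5] for directed graphs. Altman and Tennenholtz [1] characterized PageRank. All of these results assume that the axioms hold exactly. Rank similarity has also been studied for particular algorithms on particular classes of graphs, by Lempel and Moran [14] and by Donato, Leonardi and Tsaparas [8].

### 2.2 Approximate Axioms

Kalai [12], Mossel [15], and Falik and Friedgut [10] proved robust versions of impossibility theorems in voting. They measure violations and distances on a random profile. Sana, Brous, Wells and Duchin [18] measure violations of independence by counting swapped pairs on each profile, which is close in spirit to our definitions. Their version of Arrow's theorem requires this count to be zero. We know of no earlier robust version of the characterization of in-degree.

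### 2.3 Agreement Theorems

Approximate locality resembles the hypothesis of the agreement theorems of Dinur and Steurer [7] and of Dinur, Filmus and Harsha [6]. The resampling arguments in Sections 4 and 5 are of a kind familiar from that area. Those theorems produce a global function that explains *most* inputs. We need one that explains *every* graph, and a random graph says little about, for example, a graph with a tightly knit community.

Uniform approximation results exist for additive set functions (Kalton and Roberts [13]), but they fail in nearby settings, as Ribe's logarithmic example shows [16]. An adaptation of that example appears in Proposition 5. Our proof must therefore use the fact that comparisons take discrete values.

## 3 Defects and Fragments

Fix $N\ge3$ and $\Delta\ge0$. Let $\mathcal G$ be the class of directed graphs on $\{1,\dots,N\}$ with all in-degrees at most $\Delta$. Taking $\Delta=N$ imposes no restriction. Self-links may be either allowed throughout or forbidden throughout. All graphs below belong to $\mathcal G$, and no constant depends on $\Delta$.

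### 3.1 The Three Defects

Two vectors $w,w'$ *disagree* on $\{i,j\}$ if $\operatorname{sgn}(w(i)-w(j))\ne\operatorname{sgn}(w'(i)-w'(j))$. Let $K_V(w,w')$ be the number of pairs inside $V$ on which they disagree. We omit $V$ when it consists of all nodes. This distance satisfies the triangle inequality.

**Definition 1** *The locality defect, label defect and monotonicity defect of $A$ are*

$$
\begin{aligned}
\lambda&=\max_{G,G'}K_{V(G,G')}\big(A(G),A(G')\big),\\
\sigma&=\max_{G,\pi}K\big(A(\pi G),\pi A(G)\big),\\
\mu&=\max_G\ \min\{K(A(G),w): w\text{ is monotone on }G\},
\end{aligned}
$$

*where $V(G,G')$ is the set of unaffected nodes. We write $\delta=\lambda+\sigma$.*

**Definition 2** *A degree algorithm assigns to node $i$ the weight $\varphi(|B(i)|)$, where $\varphi$ is a nondecreasing function that does not depend on the graph. We set*

$$D(A)=\min_{\Phi}\max_G K\big(A(G),\Phi(G)\big),$$

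*where $\Phi$ ranges over the degree algorithms.*

### 3.2 Columns and Fragments

A *column* is a pair $u=(i,B)$, consisting of a node and a permitted set of in-neighbors. A *fragment* is a set of columns at distinct nodes. Thus a graph is a fragment of size $N$, and every fragment extends to a graph. Within a fragment we identify a column with its node.

Permutations act by $\pi(i,B)=(\pi i,\pi B)$. The *type* $t(u)$ of a column records its in-degree and whether it contains a self-link. The set $U_a$ of columns of type $a$ is a single orbit of this action. For a function $\varphi$ on types we abbreviate $\varphi(t(u))$ to $\varphi(u)$.

Let $A^\pi(G)=\pi^{-1}A(\pi G)$. A weighting of a fragment $S$ is *admissible* if it is the restriction of $A^\pi(G)$ to $S$, for some $\pi$ and some graph $G\supseteq S$. Restrictions of admissible weightings are admissible. If $w$ is admissible on $S$, then $\pi w$ is admissible on $\pi S$. Replacing $\pi$ in $A^\pi(G)$ changes at most $\sigma$ comparisons, and replacing $G$ by another extension of $S$ changes at most $\lambda$ comparisons inside $S$. Hence

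$$\text{two admissible weightings of a fragment disagree on at most }\delta\text{ pairs.}\tag{1}$$

### 3.3 The Exact Case

We need the exact case without monotonicity. The use of a third node follows the proof in [2].

**Lemma 1** *If $\delta=0$, there is a function $\varphi$ on types that induces the same ranking as $A$ on every graph.*

**Proof:** By (1), any two columns at distinct nodes have a well-defined comparison, which is invariant under permutations. We first show that columns $(i,B)$ and $(j,B')$ of the same type are tied. Put $C=B\setminus\{i\}$, $C'=B'\setminus\{j\}$ and $d=|C|=|C'|$. If $j\in C\Leftrightarrow i\in C'$, some permutation exchanges the two columns, so they are tied.

Otherwise we may assume that $j\in C$ and $i\notin C'$, so $1\le d\le N-2$. Choose $k\in C'$. Choose a set $C''$ of $d$ nodes other than $k$ that contains $j$, and that contains $i$ exactly when $k\in C$. This is possible because $k\in C$ implies $d\ge2$. Give $k$ the in-neighbors $C''$, with a self-link if the type requires one. By the first case, this column is tied with both of the original columns, so they are tied with each other.

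Now take two columns at distinct nodes, of types $a$ and $b$. Their comparison is unchanged if either is replaced by a column of the same type at a third node. Since $N\ge3$, such moves connect all these pairs of columns. The comparison therefore depends only on $(a,b)$. Any three types can be placed in one graph, so it is a weak order on types, and some $\varphi$ represents it. □

## 4 Selection Rules

We first treat a simpler problem, in which a rule selects some of the columns of a fragment. In Section 5 the selected columns will be those that rank above a reference level.

**Definition 3** *A selection rule of order $M$ and error $r$ assigns a subset $h(S)\subseteq S$ to every fragment with $|S|\le M$, so that $h(\pi S)=\pi h(S)$ for all $\pi$, and*

$$|(h(S)\cap T)\,\triangle\,h(T)|\le r\qquad\text{for all }T\subseteq S.$$

Throughout this section $h$ is such a rule, and $n,r,M$ are positive integers with

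$$\max\{\sqrt{2n},\,4n^2/N\}\le r\le n/200,\qquad 4n\le M\le N.\tag{2}$$

Let $\mathcal I$ be the family of all subsets of the sets $h(S)$. It is closed under permutations and under taking subsets.

**Lemma 2** *If $S,T\in\mathcal I$ and $W\subseteq S\cup T$ is a fragment, then $W$ contains a member of $\mathcal I$ of size at least $\min\{|W|,4n\}-4r$.*

**Proof:** We may assume $|W|\le4n$. The set $W_1=W\cap S$ lies in some $h(S_0)$, so $|W_1\setminus h(W_1)|\le r$. Also $|h(W_1)\setminus h(W)|\le r$. Thus $h(W)$ omits at most $2r$ columns of $W\cap S$. The same holds for $W\cap T$. □

The point of Lemma 2 is that the result belongs to $\mathcal I$ exactly. Errors therefore do not accumulate when we apply it repeatedly.

**Lemma 3** *Suppose $\mathcal I$ has a member of size $n$ whose types all lie in a set $\mathcal E$. Then, for some $a\in\mathcal E$, it has a member of size $n$ contained in $U_a$.*

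**Proof:** We may take $\mathcal E$ to be minimal with this property. If $|\mathcal E|\ge2$, split it into two nonempty parts. One part contains the types of $\lceil n/2\rceil$ columns of the given member. Unite these columns with a permuted copy on disjoint nodes. Lemma 2 gives a member of size $n-4r$. Doing the same with this member gives one of size at least $2n-12r\ge n$. All its types lie in the chosen part, contrary to minimality. □

The next lemma passes from one arbitrary member of $\mathcal I$ to a random set. For any set $X$ of columns, not necessarily a fragment, let $f(X)$ be the largest size of a member of $\mathcal I$ contained in $X$. A *$p$-sample* of a set contains each element independently with probability $p$.

**Lemma 4** *Suppose $f(U_a)\ge n$, and let $X$ be an $(n/|U_a|)$-sample of $U_a$. Then $\mathbf E f(X)\ge n-76r$.*

**Proof:** Let $\psi(p)$ be the expected value of $f$ on a $p$-sample of $U_a$. This function is continuous and nondecreasing. Let $F(X)$ be a uniformly random member of $\mathcal I$ of size $f(X)$ inside $X$. Given the sets concerned, all these choices are made independently.

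We use the Efron–Stein inequality [9] in the form $\operatorname{Var}f(X)\le\sum_u\mathbf E\,(f(X)-f(X\setminus\{u\}))^2$; see [4, Chapter 3], where the following standard consequence also appears. Deleting $u$ lowers $f$ by at most one, and does so only if $u$ belongs to every largest member. Hence $\operatorname{Var}f(X)\le\mathbf Ef(X)$. For a $p$-sample with $\psi(p)\le2n$, it follows that

$$\mathbf E\,(f(X)-2n)_+\le\sqrt{2n}\le r.\tag{3}$$

We first show that the largest member is nearly unique. Define

$$g(X)=\max\{|S\setminus T|:\ S,T\in\mathcal I,\ \ S,T\subseteq X,\ \ |T|=f(X)\}.$$

We claim that, for a $p$-sample $X$ with $\psi(p)\le2n$,

$$\mathbf E g(X)\le38r.\tag{4}$$

Choose $S,T$ attaining $g(X)$, and then take a $\frac12$-sample $X'$ of $X$. Let $W$ consist of $T\cap X'$, together with those columns of $(S\setminus T)\cap X'$ whose nodes are not used by $T\cap X'$. This is a fragment. Each column of $T$ enters it with probability $1/2$, and each column of $S\setminus T$ with probability at least $1/4$. Also $|W|\le2f(X')$. By Lemma 2,

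$$f(X')\ge|W|-2(f(X')-2n)_+-4r.$$

Taking expectations and using (3), we obtain

$$\psi(p/2)\ge\tfrac12\psi(p)+\tfrac14\mathbf Eg(X)-6r.\tag{5}$$

Next let $X',X''$ be independent $(p/2)$-samples of $U_a$. By symmetry, $F(X')$ uses each node with probability $\psi(p/2)/N$. The expected number of nodes used by both $F(X')$ and $F(X'')$ is thus $\psi(p/2)^2/N\le r$. Form a fragment $W'$ from their union by keeping one column at each node used. Then $\mathbf E|W'|\ge2\psi(p/2)-r$, and Lemma 2 gives

$$f(X'\cup X'')\ge|W'|-(f(X')-2n)_+-(f(X'')-2n)_+-4r.$$

Since $X'\cup X''$ is a sample with parameter at most $p$, we have $\psi(p)\ge2\psi(p/2)-7r$. Together with (5), this proves (4).

Now choose $p$ with $\psi(p)=n$. Let $X,Y$ be independent $p$-samples, and let $Z=X\cup Y$. Since $f(Z)\le f(X)+f(Y)$, the bound (4) applies to $Z$ as well as to $Y$. Let $q_u(X)$ be the probability, given $X$, that $u\in F(X\cup\{u\})$. It does not depend on whether $u\in X$. By symmetry, $\theta=\mathbf Eq_u(X)$ is the same for all $u\in U_a$, and $p|U_a|\theta=\mathbf E|F(X)|=n$.

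For $x,y,z\in[0,1]$ we have $x(1-y)\le x(1-z)+z(1-y)$. Apply this with $x=q_u(X)$, $y=q_u(Y)$ and $z=q_u(Z)$. Take expectations, multiply by $p$, and sum over $u$. Since $X$ and $Y$ are independent, the result is

$$n(1-\theta)\le\mathbf E|F(X)\setminus F(Z)|+\mathbf E|(F(Z)\cap Y)\setminus F(Y)|\le\mathbf Eg(Z)+\mathbf Eg(Y)\le76r.$$

Finally, a $\theta$-sample of $X$ is an $(n/|U_a|)$-sample of $U_a$. Its intersection with $F(X)$ belongs to $\mathcal I$ and has expected size $\theta n\ge n-76r$. □

**Proposition 1** *Under (2), there is a set $\mathcal T$ of types such that, for every fragment $S$ with $|S|\le M$,*

$$|h(S)\,\triangle\,\{u\in S:t(u)\in\mathcal T\}|<2n.$$

**Proof:** The complementary rule $S\mapsto S\setminus h(S)$ has the same order and error. Let $\mathcal I'$ be its family. A set $W\in\mathcal I\cap\mathcal I'$ satisfies $|W\setminus h(W)|\le r$ and $|h(W)|\le r$, so $|W|\le2r$.

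Let $\mathcal T$ be the set of types $a$ such that $U_a$ contains a member of $\mathcal I$ of size $n$. Define $\mathcal T'$ in the same way from $\mathcal I'$. Suppose $a\in\mathcal T\cap\mathcal T'$. The sample in Lemma 4 has expected size $n$, and it contains members of $\mathcal I$ and of $\mathcal I'$ of expected size at least $n-76r$ each. Their intersection has expected size at least $n-152r>2r$, which is impossible. Hence $\mathcal T$ and $\mathcal T'$ are disjoint.

By Lemma 3, $h(S)$ has fewer than $n$ columns with types outside $\mathcal T$. Likewise, $S\setminus h(S)$ has fewer than $n$ columns with types outside $\mathcal T'$, and so fewer than $n$ with types in $\mathcal T$. □

## 5 Comparisons with Random Columns

We return to the algorithm $A$. In this section $n$ is an integer satisfying

$$10^6\le n\le N/10^6,\qquad\delta<n^2.\tag{6}$$

We put $M=22n$ and $r=\lfloor n/200\rfloor$. These values satisfy (2).

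The *$a$-completion* of a fragment $S$ is the following random pair $(G,w)$. The graph $G$ consists of $S$ and an independent uniform column of type $a$ at every other node. The weights are $w=A^\pi(G)$, for an independent uniform $\pi$. Applying a fixed permutation $\pi'$ to the $a$-completion of $S$ gives the $a$-completion of $\pi'S$.

To *redraw outside* a set $V$ of nodes is to replace the columns outside $V$ by fresh uniform columns of type $a$, and to compute new weights $w_V$ with a fresh permutation. By (1), $K_V(w,w_V)\le\delta$.

Below, $I,J,J'$ are uniform random nodes, independent of each other and of $(G,w)$. The random set $R$ contains $J$, excludes $J'$ unless $J'=J$, and contains each remaining node independently with probability $1/2$. Its complement is $R^c$.

### 5.1 A Reference Level

Random columns of one type are nearly all tied, so they can serve as a reference level.

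**Lemma 5** *In the $a$-completion of the empty fragment,*

$$\tau:=\mathbf P\big(w(I)\ne w(J)\big)\le192\,\delta/N^2+6/N.$$

**Proof:** Write $c_{ij}=\operatorname{sgn}(w(i)-w(j))$. The sum $c_{ij}c_{ik}+c_{ji}c_{jk}+c_{ki}c_{kj}$ equals $0$ if the three weights are equal, and equals $1$ otherwise. Hence $\tau\le3\,\mathbf E[c_{IJ}c_{IJ'}]$.

Starting from $G$ each time, redraw independently outside $R\cup\{I\}$ and outside $R^c\cup\{I\}$. Denote the resulting signs by $c^1$ and $c^2$. Given $I,J,J',R$ and the column $u$ at $I$, the two results are independent $a$-completions of $\{u\}$. Therefore

$$\mathbf E[c^1_{IJ}c^2_{IJ'}\mid u]=\big(\mathbf E[c_{IJ}\mid u]\big)^2.$$

By symmetry, $\mathbf E[c_{IJ}\mid u]$ is constant on $U_a$. Its average is $0$, because $c_{ij}=-c_{ji}$. Thus $\mathbf E[c^1_{IJ}c^2_{IJ'}]=0$.

Given $I,J,J'$, the set $R\cup\{I\}$ takes any particular value with probability at most $8\cdot2^{-N}$. It always contains $I$ and $J$. Consequently

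$$\mathbf P(c_{IJ}\ne c^1_{IJ})\le\frac8{N^2}\sum_V2^{-N}\,\mathbf E\big[2K_V(w,w_V)\big]\le\frac{16\delta}{N^2}.$$

The same argument, excluding the event $J=J'$, gives $\mathbf P(c_{IJ'}\ne c^2_{IJ'})\le16\delta/N^2+1/N$. Hence $\mathbf E[c_{IJ}c_{IJ'}]\le2(32\delta/N^2+1/N)$. □

For $u\in S$, let $p_S(u)=\mathbf P(w(u)>w(J))$ in the $a$-completion of $S$.

**Lemma 6** *If $T\subseteq S$ and $|S|\le M$, then*

$$\sum_{u\in T}|p_S(u)-p_T(u)|\le\frac{485n^2}N,\qquad\sum_{u\in S}p_S(u)(1-p_S(u))\le\frac{1000n^2}N.$$

**Proof:** Let $V_S$ be the set of nodes of $S$. Couple the completions of $S$ and $T$ so that their columns agree outside $V_S$. Among the pairs $(u,j)$ with $u\in T$, the comparison differs for at most $\delta$ pairs with $j\notin V_S$. There are at most $M^2$ pairs with $j\in V_S$. The first sum is therefore at most $(\delta+M^2)/N\le485n^2/N$.

The same coupling with $T=\emptyset$ shows that, in the completion $(G,w)$ of $S$,

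$$\mathbf P\big(w(J)\ne w(J')\big)\le\tau+2M/N+2\delta/N^2.$$

Starting from $G$, redraw independently outside $V_S\cup R$ and outside $V_S\cup R^c$, obtaining weights $w_1$ and $w_2$. These are independent completions of $S$, and they are independent of $(J,J')$. Hence

$$p_S(u)(1-p_S(u))=\mathbf P\big(w_1(u)>w_1(J),\ \ w_2(u)\le w_2(J')\big).$$

On this event at least one of the following occurs:

- $J=J'$, or $w(J)\ne w(J')$;
- $w$ and $w_1$ disagree on $\{u,J\}$;
- $J'\in R^c$, and $w$ and $w_2$ disagree on $\{u,J'\}$.

Given $J,J'$, the set $R$ takes any value with probability at most $4\cdot2^{-N}$. As in Lemma 5, the probabilities of the second event therefore sum over $u\in S$ to at most $4\cdot2\delta/N$. The same holds for the third event. The second sum in the lemma is thus at most

$$\frac{7M}N+\frac{194M\delta}{N^2}+\frac{2M^2}N+\frac{16\delta}N\le(1+1+968+16)\frac{n^2}N.\qquad\square$$

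**Lemma 7** *There is a function $s$ from pairs of types to $\{-1,0,1\}$, with $s(a,a)=0$ for all $a$, that has the following property. For every type $a$ and every fragment $S$ with $|S|\le M$, there are an admissible weighting $w$ of $S$ and a real number $z$ such that*

$$\operatorname{sgn}(w(u)-z)=s(t(u),a)$$

*for all but at most $5n$ columns $u\in S$.*

**Proof:** Fix $a$, and put $h(S)=\{u\in S:p_S(u)>1/2\}$. This rule commutes with permutations. Since $\min(p,1-p)\le2p(1-p)$, Lemma 6 gives

$$\sum_{u\in S}|p_S(u)-\mathbf 1_{h(S)}(u)|\le2000n^2/N.$$

Using this for $S$ and for $T\subseteq S$, together with the first bound of Lemma 6, we see that $h$ has error at most $4485n^2/N\le r$. Proposition 1 supplies a set $\mathcal T_a^+$ of types with

$$\sum_{u\in S}\big|p_S(u)-\mathbf 1[t(u)\in\mathcal T_a^+]\big|\le2n+2000n^2/N\le5n/2.$$

The algorithm $-A$ has the same value of $\delta$. It gives a set $\mathcal T_a^-$ with the corresponding property for the event $w(u)<w(J)$. Define $s(b,a)=\mathbf 1[b\in\mathcal T_a^+]-\mathbf 1[b\in\mathcal T_a^-]$. Adding the two bounds shows that, in the $a$-completion of $S$,

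$$\sum_{u\in S}\mathbf P\big(\operatorname{sgn}(w(u)-w(J))\ne s(t(u),a)\big)\le5n.\tag{7}$$

Some outcome has at most $5n$ exceptions, and we take $z=w(J)$ in that outcome.

It remains to show that $s(a,a)=0$. Let $S$ consist of independent uniform columns of type $a$ on a uniform set of $M$ nodes. Its $a$-completion is distributed as that of the empty fragment. If $s(a,a)\ne0$, the left side of (7) has average at least $M(1-\tau)$. This exceeds $5n$, since $\tau<1/2$ by Lemma 5 and (6). □

### 5.2 An Order on the Types

We now combine the reference levels into one order, which the algorithm cannot contradict on two large sets.

**Proposition 2** *Under (6), there is a real function $\varphi$ on types with the following property. Let $P,Q$ be disjoint sets of $6n$ columns each, whose union is a fragment, and let $w_0$ be admissible on $P\cup Q$. Then neither of the following holds:*

*(i) $w_0(u)>w_0(v)$ and $\varphi(u)\le\varphi(v)$, for all $u\in P$, $v\in Q$;*

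*(ii) $w_0(u)\ge w_0(v)$ and $\varphi(u)<\varphi(v)$, for all $u\in P$, $v\in Q$.*

**Proof:** We first show that the rows $s(b,\cdot)$ are totally ordered coordinatewise. Suppose that $s(b,a)>s(b',a)$ and $s(b,a')<s(b',a')$. Take a fragment with $11n$ columns of type $b$ and $11n$ of type $b'$. Apply Lemma 7 with $a$ and with $a'$. At least $n$ columns of each type are exceptional in neither application. The two admissible weightings order the resulting $n^2$ pairs oppositely, contrary to (1).

Set $\varphi(b)=\sum_as(b,a)$. Then $\varphi(b)\le\varphi(b')$ if and only if $s(b,\cdot)\le s(b',\cdot)$.

Suppose (i) holds. Let $a$ be a type that maximizes $\varphi$ on $P$. For $u\in P$ and $v\in Q$ we have

$$s(t(u),a)\le s(a,a)=0\le s(t(v),a).$$

Lemma 7 gives an admissible $w$ with $w(u)\le z\le w(v)$ for at least $n$ columns on each side. It disagrees with $w_0$ on at least $n^2>\delta$ pairs, a contradiction.

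Suppose (ii) holds. Let $b$ maximize $\varphi$ on $P$, and let $b'$ minimize it on $Q$. Choose $a$ with $s(b,a)<s(b',a)$. Then $s(t(u),a)<s(t(v),a)$ for all $u\in P$, $v\in Q$. Lemma 7 gives an admissible $w$ with $w(u)<w(v)$ on at least $n^2$ of these pairs, and again we contradict (1). □

## 6 The Robust Characterization

### 6.1 Locality and Label Independence

Proposition 2 still permits many disagreements between nodes that are close in the ranking. To bound their number, we find half of the nodes of a worst graph that carry almost half of its disagreements. We then build a graph from two copies of this half, which multiplies the disagreements by four, apart from a loss controlled by $\delta$. The first step is a separator argument, of a kind familiar for incomparability graphs without large complete bipartite subgraphs (compare [11]).

**Theorem 1** *For every algorithm $A$ on $\mathcal G$ there is a function $\varphi$ on types that disagrees with $A$ on at most $10^{24}\delta$ pairs in every graph. If $n=\max\{10^6,\lfloor\sqrt\delta\rfloor+1\}$ satisfies $n\le N/10^6$, the bound can be replaced by*

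$$\frac{4\delta}{1-600n/N}.$$

**Proof:** If $\delta=0$, use Lemma 1. If $\delta\ge1$ and $n>N/10^6$, then $N<10^6n\le10^{12}\sqrt\delta$. In that case there are fewer than $10^{24}\delta$ pairs in all, and any $\varphi$ will do. We may therefore assume (6), and it suffices to prove the second bound.

Take $\varphi$ from Proposition 2. Call a pair *bad* if $A$ and $\varphi$ disagree on it. Let $G$ be a graph with the largest number $D$ of bad pairs, and let $w=A(G)$.

Sort the nodes by increasing $\varphi$, breaking ties by increasing $w$. Let $V_1$ be the first $m=\lfloor N/2\rfloor$ nodes, let $V_2$ be the others, and let $y$ be the largest value of $\varphi$ on $V_1$. A bad pair with $u\in V_1$ and $v\in V_2$ belongs to at least one of three classes:

1. $\varphi(u)<y\le\varphi(v)$ and $w(u)\ge w(v)$;
2. $\varphi(u)\le y<\varphi(v)$ and $w(u)\ge w(v)$;
3. $\varphi(u)=y=\varphi(v)$ and $w(u)<w(v)$.

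No class contains $12n$ disjoint pairs. For the first two classes, sort such pairs by decreasing $w(u)$. The nodes $u$ of the first $6n$ pairs and the nodes $v$ of the last $6n$ would satisfy (ii) of Proposition 2. For the third class, sort by decreasing $w(v)$. The nodes $v$ of the first $6n$ pairs and the nodes $u$ of the last $6n$ would satisfy (i).

A maximal matching of bad pairs between $V_1$ and $V_2$ therefore has a set $E$ of fewer than $72n$ endpoints. Every bad pair lies inside $V_1\cup E$ or inside $V_2\cup E$. One of these sets contains at least $D/2$ bad pairs, and its size is between $m$ and $m+73n$. A uniform $m$-subset of it omits any given element with probability at most $73n/m\le150n/N$. Hence some fragment $S\subseteq G$ of size $m$ contains

$$D_S\ge(1-300n/N)\,D/2$$

bad pairs.

Let $\pi$ be an involution that exchanges the nodes of $S$ with $m$ other nodes. Let $G'$ consist of $S\cup\pi S$, with an empty column at the remaining node if $N$ is odd. Then $\pi G'=G'$. For $w'=A(G')$ we have

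$$K_S(w,w')\le\lambda,\qquad K(w',\pi w')\le\sigma.$$

Write each bad pair of $S$ in a fixed order $(u,v)$. Discard it if $w$ and $w'$ disagree on it, or if $w'$ and $\pi w'$ disagree on $\{u,v\}$ or on $\{u,\pi v\}$. Distinct bad pairs lead to distinct pairs here, so at most $\lambda+\sigma=\delta$ are discarded.

For a surviving pair, consider the identity

$$[w'(u)-w'(v)]+[w'(\pi u)-w'(\pi v)]=[w'(u)-w'(\pi v)]+[w'(\pi u)-w'(v)].$$

Both terms on the left have the sign of $w(u)-w(v)$. The two terms on the right have the same sign as each other. Hence all four signs are equal. Since $\pi$ preserves types, all four pairs are bad in $G'$. Different survivors give disjoint sets of four pairs. By the maximality of $D$,

$$D\ge4(D_S-\delta)\ge(2-600n/N)D-4\delta,$$

which is the required bound. □

### 6.2 Monotonicity

Call $A$ *strictly monotone* if it is monotone and $B(j)\subsetneq B(k)$ always implies $A(G)[j]<A(G)[k]$. In asymptotic statements, $A$ denotes a sequence of algorithms, one for each $N$.

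**Theorem 2** *Let $C=4\cdot10^{24}$. For every $N\ge3$ and every algorithm $A$ on $\mathcal G$,*

$$\max\{\lambda/2,\ \sigma/2,\ \mu\}\le D(A)\le C(\lambda+\sigma+\mu),$$

*and $d_r(A(G),\mathrm{pSALSA}(G))\le D(A)/N$ for every $G\in\mathcal G$. If $\lambda+\sigma+\mu=o(N^2)$ as $N\to\infty$, then*

$$D(A)\le(4+o(1))(\lambda+\sigma).$$

*If $A$ is strictly monotone, the two upper bounds on $D(A)$ also hold for $\max_GK(A(G),\mathrm{pSALSA}(G))$.*

**Proof:** A degree algorithm has all three defects equal to zero, so the lower bound follows from the triangle inequality. A pair that $A$ and pSALSA order in strictly opposite ways is a disagreement between $A$ and every degree algorithm. This gives the bound on $d_r$.

Take $\varphi$ from Theorem 1, and let $D$ be its largest number of disagreements with $A$. Let $a,b$ be distinct types with in-degrees $d_a\le d_b$. On any two nodes $j,k$ we can place columns of types $a,b$, respectively, with $B(j)\subseteq B(k)$. To do so, take the initial segments of lengths $d_a$ and $d_b$ in an ordering of the nodes, chosen as follows.

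- If neither type has a self-link, put $j$ next to last and $k$ last.
- If both have one, put $j$ first and $k$ second.
- Otherwise put the node that needs a self-link first, and the other one last.

In the first two cases we use the fact that $d_a<d_b$.

Build a graph with $m=\lfloor N/2\rfloor$ disjoint pairs $(j_i,k_i)$ of this kind. A monotone vector $w$ satisfies $w(j_i)\le w(k_i)$ for all $i$. For $i\ne l$, it therefore satisfies at least one of $w(j_i)\le w(k_l)$ and $w(j_l)\le w(k_i)$. So it puts the node of type $a$ weakly below the node of type $b$ on at least $m(m+1)/2\ge\frac14\binom N2$ pairs. Choosing $w$ within distance $\mu$ of the output of $A$, we find that $\varphi(a)>\varphi(b)$ implies

$$D+\mu\ge\frac14\binom N2.\tag{8}$$

If (8) fails, then $\varphi(a)\le\varphi(b)$ whenever $d_a\le d_b$. Thus $\varphi$ defines a degree algorithm, and $D(A)\le D$. If (8) holds, then $D(A)\le\binom N2\le4(D+\mu)$. In both cases Theorem 1 gives the first upper bound.

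If the defects are $o(N^2)$, then $n=o(N)$ in Theorem 1, so $D\le(4+o(1))\delta$. Then (8) fails for large $N$, and the second upper bound follows.

Finally, suppose that $A$ is strictly monotone, so that $\mu=0$. When $d_a<d_b$, its output satisfies the above inequalities strictly. Hence $\varphi(a)=\varphi(b)$ also implies (8). Unless (8) holds, $\varphi$ therefore induces exactly the pSALSA ranking, and the same two cases apply. □

Setting the defects to zero recovers Theorem 9 of [2]. Theorem 2 also gives an asymptotic characterization.

**Corollary 1** *We have $D(A)=o(N^2)$ if and only if $\lambda$, $\sigma$ and $\mu$ are all $o(N^2)$. In that case $A$ is rank similar with pSALSA on $\mathcal G$.*

Let $\kappa$ be the largest number of comparisons among unaffected nodes that can be altered by changing the in-links of a single node.

**Corollary 2** *If $A$ is monotone and label-independent, then $d_r(A(G),\mathrm{pSALSA}(G))\le C\kappa$ for every $G\in\mathcal G$. If also $\kappa=o(N)$, the bound improves to $(4+o(1))\kappa$, and $A$ is rank similar with pSALSA.*

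**Proof:** Any change can be made one column at a time without leaving $\mathcal G$, so $\lambda\le N\kappa$. Apply Theorem 2. □

### 6.3 Limits of the Characterization

In the following examples we assume $\Delta\ge2$. For $k\ge1$ with $3k+2\le N$, let $H_k$ be the following graph. It has $k$ authorities of in-degree one, each with a private hub. It has $k$ further authorities of in-degree two, all pointed to by the same two further hubs. There are no other links.

**Proposition 3** *For each such $k$ there is a monotone, label-independent algorithm with $\lambda\le k^2$ that orders $k^2$ pairs of $H_k$ oppositely to pSALSA.*

**Proof:** On graphs isomorphic to $H_k$, give weights $0,2,1$ to the nodes of in-degree $0,1,2$, respectively. This is monotone, because no nonempty set of in-neighbors in $H_k$ is properly contained in another. On all other graphs use the in-degree. A comparison between unaffected nodes can change only when exactly one of the two graphs is isomorphic to $H_k$. It is then one of the $k^2$ reversed pairs. □

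Thus the linear dependence in Theorem 2 is optimal at every scale, and the factor $4$ cannot be lowered below $1$.

The example also shows why ties must be counted. Take $k=\lfloor(N-2)/3\rfloor$, and use constant weights on the graphs not isomorphic to $H_k$. The resulting algorithm is monotone, label-independent and rank local, but it is not rank similar with pSALSA.

**Proposition 4** *There is a monotone, label-independent algorithm with $\kappa\le4N$ that is not rank similar with pSALSA.*

**Proof:** Call a node *special* if it has in-degree one, and its hub points to no other node of in-degree at most two. Give special nodes weight $5/2$, and give every other node its in-degree. If $j$ is special and $B(j)\subseteq B(l)$ with $l\ne j$, then $l$ has in-degree at least three. It follows that the algorithm is monotone.

Suppose the column at a node $x$ changes. Another node can gain or lose special status only if its hub belongs to the old or the new column at $x$, and that column has in-degree at most two. This involves at most four hubs. For each of them, the node must be its only target of in-degree at most two apart from $x$. So at most four unaffected nodes change weight, and $\kappa\le4N$. On $H_k$ with $k=\lfloor(N-2)/3\rfloor$, the algorithm reverses $k^2=\Theta(N^2)$ pairs. □

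The last example, modeled on Ribe's function [16], shows that approximate locality of the *weights* does not force them to be close to a function of the in-degree.

**Proposition 5** *There is a monotone, label-independent algorithm with weights in $[0,1]$ that has both of the following properties. Every change moves the weights of the unaffected nodes by at most $N/\ln N$ in total. On some graph, its output is at $L_1$ distance $\Omega(N)$ from every function of the in-degree.*

**Proof:** Give weight $0$ to nodes of in-degree zero, and weight $1$ to nodes of in-degree at least two. A node of in-degree one receives weight $\ln c/\ln N$, where $c$ is the number of nodes of in-degree one with the same hub. This algorithm is monotone and label-independent.

Consider a hub with $c$ such nodes before a change and $c'$ after it, of which $k\ge1$ are unaffected. Then

$$k\,|\ln c-\ln c'|\le k\ln\frac{\max(c,c')}k\le\frac{c+c'}e.$$

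Summing over the hubs gives at most $2N/e<N$, which proves the first property.

For the second, let one hub point to $\lfloor N/2\rfloor$ other nodes, and let the remaining nodes, apart from the hub, form a directed cycle. Both groups have size $\Theta(N)$ and in-degree one. Their weights are $1-o(1)$ and $0$, respectively. □

## 7 Summary

We have shown that the characterization of pSALSA is robust in all three of its conditions, with a linear bound that holds on every graph. The same argument shows, without monotonicity, that approximate locality and label independence force an algorithm to be close to a function of the type. When self-links are forbidden, this is a function of the in-degree.

Several questions remain. The best asymptotic factor in Theorem 2 lies between $1$ and $4$, and we have not determined it. The constant $C$, and the size of $N$ at which the factor $4$ takes effect, were not optimized, and they are too large to give useful bounds on actual base sets. Our proof needs a class of graphs in which columns can be recombined freely, so it does not cover the class of authority connected graphs. Finally, it would be interesting to know whether the axioms for PageRank in [1] are robust in a similar sense.
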